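# A sharp asymptotic threshold for positivity in the Walsh table of $t^{1-\alpha}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretized fractional diffusion problems lead to systems $\mathcal A^\alpha\mathbf u=\mathbf f$, $0<\alpha<1$, where $\mathcal A$ is a symmetric positive definite (SPD) M-matrix with spectrum in $(0,1]$. The BURA method replaces $\mathcal A^{-\alpha}$ by $\mathcal A^{-\beta}r(\mathcal A)$, where $r$ is the best uniform rational approximation of type $(m,k)$ to $t^{\beta-\alpha}$ on $[0,1]$. Harizanov and Margenov proved that this matrix is entrywise nonnegative when $m=k$ and $\beta=1$.

We ask which other choices preserve positivity for all such matrices. For $\beta=1$, fixed $\alpha$ and $n=\max\{m,k\}\to\infty$, they fill a parabolic region around the diagonal. Its boundary is $|m-k|=(\lambda_*+o(1))\sqrt{(1-\alpha)n}$, with an explicit constant $\lambda_*\approx3.083$ that is the same on both sides. We also show that $\beta=1$, $0\le m-k\le2$ preserves positivity in all degrees, and that even $\beta$ with $m\ge\beta-1$ never does.

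## 1 Introduction

Many models of anomalous diffusion involve fractional powers of elliptic operators; see the survey [7]. Finite differences, or lumped-mass finite elements on suitable meshes, turn them into systems
$$\mathcal A^\alpha\mathbf u=\mathbf f,\qquad 0<\alpha<1,$$
with an SPD M-matrix $\mathcal A$. We call $\mathcal A$ *normalized* if its spectrum lies in $(0,1]$. Since $\mathcal A^{-\alpha}\ge0$ entrywise, nonnegative data produce nonnegative solutions, and a solver should keep this property.

Fix integers $\beta\ge1$ and $m,k\ge0$. Let $r=r_{m,k}$ be the best uniform rational approximation (BURA) to $t^{\beta-\alpha}$ on $[0,1]$ with numerator degree at most $m$ and denominator degree at most $k$. Let $E=E_{m,k}$ be its error. The array $(r_{m,k})$ is the *Walsh table*. The method of [3] approximates $\mathcal A^{-\alpha}$ by $R(\mathcal A)$, where
$$R(t)=t^{-\beta}r(t).$$
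Three lines of earlier work bear on the sign of this matrix.

**P1. Positive partial fractions.** Harizanov and Margenov [6] proved $R(\mathcal A)\ge0$ for $(m,k,\beta)=(k,k,1)$ by writing $R(\mathcal A)$ as a positive combination of resolvents. They argued that their criterion can be verified for no other triple. The same mechanism applies to quadrature methods [1] and to the later variant based on $r_{k,k}(1/t)$ [5]. The type $(k+1,k)$ appears in [4], in a comparison of accuracy.

**P2. Functions of M-matrices.** Varga [14] and Micchelli and Willoughby [9] linked positivity for all M-matrices to complete monotonicity. This gives an exact criterion, but it involves infinitely many derivatives of a function that is known only through an extremal property.

**P3. The Walsh table.** Saff and Stahl studied the zeros, poles and convergence of the approximants on the diagonal [11] and along rays with $m\ge k$ [12]. Stahl [13] found the asymptotics of the diagonal error.

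These results leave open whether the diagonal is really special, or only the place where one proof works. We answer this for $\beta=1$. Let $\lambda_*\approx3.083$ be the positive solution of
$$\int_1^2\frac{\sqrt{4+\lambda^2t}}{t\sqrt{t-1}}\,dt=2\pi .\tag{1}$$
For fixed $\alpha$ and $\varepsilon>0$, and all large $n=\max\{m,k\}$, we prove that $R(\mathcal A)\ge0$ for every normalized SPD M-matrix if
$$|m-k|\le(\lambda_*-\varepsilon)\sqrt{(1-\alpha)n},$$
and that this fails for some tridiagonal one if $|m-k|\ge(\lambda_*+\varepsilon)\sqrt{(1-\alpha)n}$. The positive region includes types with $m<k$. For these the residues of $R$ sum to zero, so no representation as in P1 exists. To our knowledge, positivity for $m<k$ and the existence of a threshold are both new.

Section 2 gives the positivity criterion. Section 3 describes the approximants throughout the table and derives the results valid in all degrees. Section 4 proves the main theorem. Test matrices and open points are discussed in the last two sections.

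## 2 SPD M-matrices and a criterion for positivity

An SPD M-matrix is an SPD matrix with nonpositive off-diagonal entries. A matrix is *doubly nonnegative* if it is SPD and entrywise nonnegative.

**Definition 2.1.** For given $\alpha$, the triple $(m,k,\beta)$ is *positive* if $R(\mathcal A)\ge0$ for every normalized SPD M-matrix $\mathcal A$ of every order.

Write
$$R(1-x)=\sum_{j\ge0}a_jx^j,\qquad (1-x)^{-\alpha}=\sum_{j\ge0}\hat a_jx^j .$$
Here $\hat a_j=\alpha(\alpha+1)\cdots(\alpha+j-1)/j!\ge\alpha/(j+1)$. Comparison with the constant $1/2$ shows that $E\le1/2$. The next statement is a form of the criterion in P2.

**Proposition 2.2.** *If all $a_j\ge0$, then $R$ is analytic in $|z-1|<1$, and $R(\mathcal A)$ is doubly nonnegative for every normalized SPD M-matrix. If some $a_j<0$, then $R(\mathcal A)$ has a negative entry for a tridiagonal normalized SPD M-matrix of order $j+1$.*

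**Proof.** Let all $a_j\ge0$. Since $R$ has no pole in $(0,1]$, Pringsheim's theorem shows that the series converges for $|x|<1$. Also $a_0=r(1)>0$, so $R>0$ on $(0,1]$. The matrix $\mathcal B=I-\mathcal A$ is nonnegative and has spectral radius less than one. Hence $R(\mathcal A)=\sum a_j\mathcal B^j\ge0$.

If $a_j<0$, take $\mathcal A=I-\eta\,\mathrm{tridiag}(1,2,1)$ of order $j+1$, with small $\eta>0$. The $(1,j+1)$ entry of $R(\mathcal A)$ is $a_j\eta^j+O(\eta^{j+1})<0$. $\square$

## 3 Best approximations away from the diagonal

Put
$$\gamma=1-\alpha,\quad K=\min\{m,k\},\quad \ell=|m-k|,\quad \nu=m+k+1=2K+\ell+1 .$$
Write $r=p/q$ in lowest terms, with coefficients $p_i,q_i$, and let $e(t)=t^{\beta-\alpha}-r(t)$. Constants $C,c>0$ may depend on $\alpha$ and other fixed parameters, but never on $m,k$.

**Lemma 3.1.**

*(a) For every $\beta$, we have $\deg p=m$ and $\deg q=k$. The $\nu+1$ coefficients of $t^{\beta-\alpha}q-p$, ordered by exponent, are nonzero and alternate in sign. The sign of $r(0)$ is $(-1)^{\min\{m,\beta-1\}}$.*

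*(b) Let $\beta=1$. Then $r(0)=E$, and there are points $0\le\eta_0<\dots<\eta_\nu\le1$ with $e(\eta_i)=(-1)^{i+1}E$. The polynomial $q$ if $m\ge k$, and $p$ if $m<k$, has no zero in $[0,\infty)$.*

**Proof.** (a) Since $E\le1/2$, we have $r\not\equiv0$. Let $d=\min\{m-\deg p,\,k-\deg q\}$. By the alternation theorem, $t^{\beta-\alpha}q-p$ has at least $\nu-d$ zeros in $(0,1)$. By Descartes' rule of signs for real exponents, it has at most $\deg p+\deg q+1\le\nu-2d$ positive zeros. So $d=0$, both degrees are exact, and the coefficients alternate. The first coefficient is $-p_0$, and $q_0$ comes $\min\{m+1,\beta\}$ places later. This gives the sign of $r(0)=p_0/q_0$.

(b) All $\nu$ positive zeros of $e$ lie between alternation points, and $e(0)<0$. This fixes the signs at the $\eta_i$. The exponents begin $0,\gamma,1,1+\gamma,\dots$, so all $q_i$ have one sign if $m\ge k$, and all $p_i$ have one sign if $m<k$.

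Suppose that $r(0)<e_0<E$. Then $e+e_0$ has a zero in $(0,\eta_0)$ and one in each $(\eta_{i-1},\eta_i)$, giving $\nu+1$ zeros. But the coefficients of $(t^\gamma+e_0)q-p$ have at most $\nu$ sign changes. For $m\ge k$ there are only $\nu+1$ terms. For $m<k$ there are $2k+2$ terms, and for each $i>m$ the neighbours $e_0q_it^i$ and $q_it^{i+\gamma}$ have equal signs. Hence $r(0)=E$. $\square$

**Corollary 3.2.** *If $\beta$ is even and $m\ge\beta-1$, then $R(t)<0$ for small $t>0$, and $(m,k,\beta)$ is not positive for any $k$ or $\alpha$.*

This covers both triples $(k,k,2)$ and $(k+1,k,2)$, $k\ge1$, discussed in [6]. For the second, the sign of $r(0)$ was already noted there.

**From now on $\beta=1$.** The next lemma is classical multipoint Padé theory, going back to Gonchar and López [2]. We include a proof for the version needed.

**Lemma 3.3.** *Let $\mu$ be a positive measure with infinite support in $(-\infty,\sigma]$, where $\sigma<1$ and $\int(1+y^2)^{-1}d\mu<\infty$. Let*
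$$F(z)=F(1)+\int\Big(\frac1{z-y}-\frac1{1-y}\Big)d\mu(y).$$
*Let $G=u/v$ be real, with $\deg v=K$ and $\deg u\le K+\ell$. Suppose that $vF-u$ vanishes at distinct points $t_1,\dots,t_\nu>\sigma$, and put $\omega(z)=\prod(z-t_i)$. Then*
$$F(z)-G(z)=\frac{\omega(z)}{v(z)^2}\int\frac{v(y)^2}{\omega(y)}\,\frac{d\mu(y)}{z-y}.\tag{2}$$
*The poles $y_1,\dots,y_K$ of $G$ are simple, lie in $(-\infty,\sigma)$, and have residues $c_j>0$. Moreover,*
$$\sum_j\frac{c_jf(y_j)}{|\omega(y_j)|}\le\int\frac{f}{|\omega|}\,d\mu\tag{3}$$
*for smooth $f\ge0$ with $f^{(2K)}\ge0$ on $(-\infty,\sigma]$. The point $\sigma$ may be omitted if $\mu(\{\sigma\})=0$.*

**Proof.** For a polynomial $h$ of degree at most $K$, take the divided difference of $h(vF-u)$ at $t_1,\dots,t_\nu,z$. Polynomials of degree less than $\nu$ contribute nothing, so
$$\frac{h(z)(vF-u)(z)}{\omega(z)}=\int\frac{h(y)v(y)}{\omega(y)}\,\frac{d\mu(y)}{z-y}.$$
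The choice $h=v$ gives (2). The choices with $h(z)=0$ show that $v$ is orthogonal to all polynomials of lower degree with respect to $d\mu/|\omega|$. This locates its zeros.

If $f$ is a polynomial of degree at most $2K-1$, the vanishing divided difference of $f(F-G)$ at $t_1,\dots,t_\nu$ gives equality in (3). So the numbers $c_j/|\omega(y_j)|$ are Gauss weights, and are positive. Finally, a function with $f^{(2K)}\ge0$ dominates its Hermite interpolant with double nodes $y_j$. This gives (3). $\square$

We apply the lemma to a family of functions, indexed by $-1<\xi<1$, that sweeps the band in which the approximant oscillates:
$$
\begin{array}{llll}
m\ge k:& G=-r,& F_\xi(z)=-z^\gamma-\xi E,& \sigma=0,\\[4pt]
m<k:& G=1/r,& F_\xi(z)=\dfrac{(1+\xi)/2}{z^\gamma-E}+\dfrac{(1-\xi)/2}{z^\gamma+E},& \sigma=E^{1/\gamma}.
\end{array}\tag{4}
$$

In the first case $d\mu=\pi^{-1}\sin(\pi\gamma)|y|^\gamma dy$, and $F_\xi-G$ changes sign in every interval $(\eta_{i-1},\eta_i)$.

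In the second case $F_\xi$ maps the upper half-plane into the lower one, is analytic and positive on $(\sigma,\infty)$, and vanishes at infinity. Hence $F_\xi(z)=\int(z-y)^{-1}d\mu(y)$ with $\mu\ge0$. Lemma 3.1 gives $r>0$ on $[0,1]$, so $\eta_1^\gamma=r(\eta_1)+E>E$, that is, $\eta_1>\sigma$. Now $F_\xi-G$ tends to $+\infty$ at $\sigma+$ and has sign $(-1)^i$ at $\eta_i$ for $i\ge1$.

Thus in both cases Lemma 3.3 applies with $\nu$ nodes in $(\sigma,1)$. By (2), $F_\xi-G$ has no other zeros in $(\sigma,\infty)$. By Lemma 3.1, all poles of $G$ are negative.

To describe the partial fractions, set
$$(\Phi,H)=(z^{-\alpha},R)\ \text{ if } m\ge k,\qquad (\Phi,H)=(z^{-\gamma},1/r)\ \text{ if } m<k,\qquad D=\Phi-H .$$

**Lemma 3.4.** *We have $H=S+P$, where*
$$S(z)=\sum_i\frac{w_i}{z+s_i},\qquad w_i>0,\quad s_i\ge0,$$
*and $P$ is a real polynomial. Its degree is at most $\ell-1$ if $m\ge k$ (so $P=0$ if $m=k$), and is $\ell$ if $m<k$. Furthermore,*
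$$|S(z)|\le \frac{C(1+|z|)}{\operatorname{dist}(z,(-\infty,0])}.\tag{5}$$

**Proof.** Put $s_j=-y_j$. For $m<k$ the decomposition follows from Lemma 3.3, with $w_j=c_j$. For $m\ge k$, division of $r=-G$ by $z$ gives
$$S(z)=\frac Ez+\sum_j\frac{c_j/s_j}{z+s_j}.$$

Choose $t^*\in(1/2,1)$ with $|e(t^*)|<E$. Then $t^*>\sigma$ and $G(t^*)=F_\xi(t^*)$ for some $\xi\in(-1,1)$, so $t^*$ is one of the nodes for this $\xi$. The function $f_0(y)=|\omega(y)|/(t^*-y)$ is the product of the other factors $t_i-y$.

If $m<k$, apply (3) to $f_0$. This gives $S(t^*)\le F_\xi(t^*)=1/r(t^*)\le(2^{-\gamma}-1/2)^{-1}$.

If $m\ge k$, apply (3) to $f_0(y)/(-y)$. It is a nonnegative combination of $(-y)^{-1},1,-y,(-y)^2,\dots$, so its even derivatives are nonnegative for $y<0$. We get $S(t^*)\le E/t^*+(t^*)^{-\alpha}\le3$.

In both cases $S(1)\le S(t^*)\le C$. Now (5) follows from $1+s\le1+|z|+|z+s|$ for $s\ge0$. $\square$

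**Proposition 3.5.** *If $0\le m-k\le2$, then $(m,k,1)$ is positive for every $k\ge0$ and every $\alpha\in(0,1)$.*

**Proof.** Whenever $m\ge k$, Lemma 3.4 gives
$$a_j=\sum_iw_i(1+s_i)^{-j-1}>0\qquad(j\ge\ell).\tag{6}$$
Also $a_0=r(1)>0$. It remains to check $a_1$ when $\ell=2$. By Lemma 3.1(a), the numbers $q_k,-p_{k+1},-p_{k+2}$ alternate in sign. So the leading coefficient $p_{k+2}/q_k$ of $P$ is negative, and both $S$ and $P$ contribute positively to $a_1$. $\square$

## 4 Analysis of the positive region of the Walsh table

Let $L=\log(1/E)$ and $n=\max\{m,k\}$. Since $E\le\max\{E_{n,0},E_{0,n}\}$, the Weierstrass theorem shows that $L\to\infty$ as $n\to\infty$. We use Stahl's theorem [13],
$$\lim_{n\to\infty}e^{2\pi\sqrt{\gamma n}}E_{n,n}=4^{1+\gamma}\sin\pi\gamma .\tag{7}$$
The standard facts of potential theory used below are in [10], and Hartogs' lemma is in [8, §1.6].

We need three lemmas. The first introduces a comparison function, and the other two show that it controls the error in the complex plane. For $\tau>0$ put $b=\tau^{-2}$ and define
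$$V(z)=V_\tau(z)=\frac1\pi\operatorname{Re}\int_1^z\frac{\sqrt{1+\tau^2\zeta}}{\zeta\sqrt{\zeta-1}}\,d\zeta\quad(\operatorname{Im}z\ge0,\ z\ne0),\qquad V(\bar z)=V(z).$$
The roots are principal and the path lies in the upper half-plane. Let $g$ be the Green function of the complement of $J=[-b,1]$, and let $\varpi_z$ be its harmonic measure at $z$.

**Lemma 4.1.**

*(a) The function $V$ is nonnegative and continuous on $\mathbb C\setminus\{0\}$, harmonic off $J$, and superharmonic off $[0,1]$. It vanishes on $(0,1]$, is at least $1$ on $(-\infty,0)$, and is at most $1$ for $0<|z|\le b$. Off $J$,*
$$V(z)=\frac\tau\pi\,g(z,\infty)+\varpi_z([-b,0]).\tag{8}$$

*(b) We have $V(z)\le V(2)$ for $|z-1|\le1$, $z\neq0$. The value $V_\tau(2)$ increases strictly with $\tau$ and equals $1$ at $\tau_*=\lambda_*/2$.*

**Proof.** (a) The integrand is positive on $(1,\infty)$ and negative on $(-\infty,-b)$, so $V$ is harmonic across these rays. It is imaginary on $(0,1)$ and $(-b,0)$, and equals $1/(i\zeta)+O(1)$ near $0$. Hence $V=0$ on $(0,1]$, $V=1$ on $[-b,0)$, $V>1$ on $(-\infty,-b)$, and $V$ is bounded near $0$. At infinity $V=(\tau/\pi)\log|z|+O(1)$. The maximum principle gives (8).

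With $\theta=\arg z\in(0,\pi)$,
$$\frac{\partial V}{\partial\theta}=\frac1\pi\operatorname{Re}\sqrt{\frac{1+\tau^2z}{1-z}}>0 .$$
Thus $V\le1$ for $|z|\le b$, and $V$ decreases as one leaves $(-b,0)$ on either side. The latter gives superharmonicity.

(b) On the semicircle $z=1+e^{i\vartheta}$, $0<\vartheta<\pi$,
$$\frac{dV}{d\vartheta}=-\frac{\operatorname{Im}\sqrt{1+\tau^2z}}{2\pi\cos(\vartheta/2)}<0 .$$
The maximum principle in the disk slit along $(0,1]$ gives $V\le V(2)$. The defining integral shows that $V_\tau(2)$ increases from $1/2$ to $\infty$, and the equation $V_{\lambda/2}(2)=1$ is (1). $\square$

The substitution $y^2=(\zeta-1)/(1+\tau^2\zeta)$ turns the equation for $\tau_*$ into
$$\tau\operatorname{artanh}\frac{\tau}{\sqrt{1+2\tau^2}}=\arctan\sqrt{1+2\tau^2},\qquad \tau_*\approx1.5414 .$$

**Lemma 4.2 (lower bound).** *Fix $\tau>0$ and $x\in(1,2)$. If $\ell\ge\tau L/\pi$, then the function $G$ in (4) satisfies*
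$$|G(x)|\ge c\,e^{L(V_\tau(x)-1)}-C .$$

**Proof.** Write $\varpi=\varpi_x$ and
$$\Lambda f=\log|f(x)|-\int_J\log|f|\,d\varpi,$$
with boundary values taken from above. This functional is additive on products and vanishes on nonzero constants. For real $y\le1$ we have $\Lambda(\cdot-y)=g(x,\infty)-g(x,y)$, where $g(x,y)=0$ for $y\in J$.

By (2), $F_\xi-G=\pm\omega M/v^2$, where $M$ is the Cauchy transform of a positive measure on $(-\infty,1]$. All zeros of $\omega$ lie in $J$. Therefore
$$\Lambda(F_\xi-G)\ge(\nu-2K)\,g(x,\infty)+\Lambda M .\tag{9}$$

We claim that $\Lambda M\ge-C$, uniformly in $\xi$. Normalize $M(x)=1$. Since $x-y\le3|i-y|$ for $y\le1$, we have $|M(i)|\le3$. In the upper half-plane, $\operatorname{Re}\sqrt{iM}$ is harmonic and at least $|M|^{1/2}/\sqrt2$. Its Poisson representation at $i$ gives $\int_J|M|^{1/2}dt\le C$, which is Kolmogorov's estimate. The density of $\varpi$ has inverse square root singularities at the endpoints, so it belongs to $L^{3/2}(J)$. The inequality $\log|M|\le6|M|^{1/6}$ and Hölder's inequality prove the claim. (The same argument for $1/M$ shows that $\log|M|$ is integrable.)

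Now average (9) over $\xi$ with weight $d\xi/2$. For almost every $t\in(0,1)$, the function $\xi\mapsto F_\xi(t)-G(t)$ is real and affine. Its slope is $-E$ or $E/(t^{2\gamma}-E^2)$, and so has modulus at least $E$. Since $\frac12\int_{-1}^1\log|\xi-\xi_0|\,d\xi\ge-1$ for all real $\xi_0$,
$$\frac12\int_{-1}^1\log|F_\xi(t)-G(t)|\,d\xi\ge-L-1 .$$
On $(-b,0)$ the function $G$ is real, so
$$|F_\xi(t)-G(t)|\ge|\operatorname{Im}F_\xi(t+i0)|\ge\frac{|t|^\gamma\sin\pi\gamma}{(1+b^\gamma)^2}.$$
The logarithm of the right side is $\varpi$-integrable. By Fubini's theorem and (8),
$$\sup_\xi\log|F_\xi(x)-G(x)|\ge\ell\,g(x,\infty)-L\,\varpi([0,1])-C\ge L(V_\tau(x)-1)-C .$$
Finally, $|F_\xi(x)|\le3$. $\square$

**Lemma 4.3 (upper bound).** *Fix $\tau>0$, and consider a sequence of pairs $(m,k)$ with $n\to\infty$ and $\ell\le\tau L/\pi$. Let $\Omega=\mathbb C\setminus(-\infty,0]$. Then, for every compact $X\subset\Omega$,*
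$$\limsup\frac1L\log\max_X|D|\le\max_XV_\tau-1,\qquad\text{and}\qquad\max_{|z|\le b}|P(z)|\le e^{o(L)} .$$

**Proof.** On each compact subinterval of $(0,1]$ we eventually have $|D|\le CE$. By (5), $D+P=\Phi-S$ is locally uniformly bounded in $\Omega$. So $P$ is uniformly bounded on $[1/2,1]$. The Bernstein–Walsh inequality gives $\log^+|P|\le\ell g_0+C$, where $g_0$ is the Green function of the complement of $[1/2,1]$ with pole at infinity.

Hence $L^{-1}\log^+|P|$ is locally uniformly bounded above in $\mathbb C$, and so is $L^{-1}\log|D|$ in $\Omega$. Let $\phi$ and $\psi$ be the upper semicontinuous regularizations of their respective upper limits. They are subharmonic (we allow $\psi\equiv-\infty$), and
$$0\le\phi\le\frac\tau\pi g_0\ \text{ in }\mathbb C,\qquad \psi^+=\phi\ \text{ in }\Omega,\qquad\psi\le-1\ \text{ on }(0,1].$$
The middle relation holds because $D+P$ is locally bounded. The last follows from the two-constants theorem in a neighbourhood of a compact subinterval.

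For $0<\delta<1$ define
$$W=(\psi+1-V-\delta)^+\ \text{ on }\Omega,\qquad W=(\phi+1-V-\delta)^+\ \text{ on }O=\{z\ne0:V(z)>1-\delta\}.$$
The open set $O$ contains the negative axis and misses $(0,1]$. The definitions agree on $O\cap\Omega$: where $\psi\ge0$ we have $\psi=\phi$, and where $\psi<0$ both expressions vanish.

By Lemma 4.1, $W$ is subharmonic on $O$ and on $\Omega\setminus(0,1]$. By upper semicontinuity it vanishes near every point of $(0,1]$. So $W$ is subharmonic on $\mathbb C\setminus\{0\}$. It is bounded above, because $(\tau/\pi)g_0-V$ is. Therefore $W$ is constant, and the constant is zero.

Letting $\delta\to0$ gives $\psi\le V-1$ in $\Omega$ and $\phi\le(V-1)^+$ in $\mathbb C\setminus\{0\}$. Hartogs' lemma makes these bounds uniform on compact sets. This proves the first claim. For the second, use $V\le1$ on $|z|=b$ and the maximum principle for $P$. $\square$

We can now state the main result.

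**Theorem 4.4.** *Let $\beta=1$, $0<\alpha<1$ and $\varepsilon>0$, and let $\lambda_*$ be given by (1). There is $n_0=n_0(\alpha,\varepsilon)$ such that the following holds whenever $n=\max\{m,k\}\ge n_0$.*

*(a) If $|m-k|\le(\lambda_*-\varepsilon)\sqrt{(1-\alpha)n}$, then $\mathcal A^{-1}r_{m,k}(\mathcal A)$ is doubly nonnegative for every normalized SPD M-matrix $\mathcal A$.*

*(b) If $|m-k|\ge(\lambda_*+\varepsilon)\sqrt{(1-\alpha)n}$, then $\mathcal A^{-1}r_{m,k}(\mathcal A)$ has a negative entry for some tridiagonal normalized SPD M-matrix $\mathcal A$.*

**Proof of (b).** If the claim fails, Proposition 2.2 gives a sequence of pairs in this region with $n\to\infty$ and all $a_j\ge0$. Since $E\ge E_{n,n}$, (7) gives $L\le2\pi\sqrt{\gamma n}+O(1)$. Thus eventually $\ell\ge\tau L/\pi$ with $\tau=\tau_*+\varepsilon/4$. Choose $x\in(1,2)$ with $V_\tau(x)>1$. By Lemma 4.2, $|G(x)|\to\infty$.

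On the other hand, $a_j\ge0$ implies
$$|R(z)|\le R(1-|z-1|)\le\frac2{1-|z-1|}\qquad(|z-1|<1).$$
So the functions $r$ are analytic and locally uniformly bounded in this disk, and they converge to $t^\gamma$ on $(0,1]$. By Vitali's theorem, $r(x)\to x^\gamma$. Then $G(x)$, which is $-r(x)$ or $1/r(x)$, stays bounded. This is a contradiction.

**Proof of (a).** We may assume $\varepsilon\le1$. It suffices to show that all $a_j>0$ eventually along any sequence of pairs in this region with $n\to\infty$.

Here $K=n-O(\sqrt n)$ and $E_{n,n}\le E\le E_{K,K}$, so (7) gives
$$L=2\pi\sqrt{\gamma n}+O(1).\tag{10}$$
Hence $m,k=O(L^2)$, and eventually $\ell\le\tau L/\pi$ with $\tau=\tau_*-\varepsilon/4$. For this $\tau$ we have $b<1$ and $V(2)<1$. We may treat the two sides of the diagonal separately.

*The case $m\ge k$.* By (6), only $j<\ell$ needs attention. Write $V(2)=1-3\kappa$, and fix $\varrho\in(0,1)$ with $\varrho^{-\tau/\pi}\le e^{\kappa}$. By Lemmas 4.1(b) and 4.3, eventually $|R-z^{-\alpha}|\le e^{-2\kappa L}$ on $|z-1|=\varrho$. Cauchy's estimate gives, for $j<\ell$ and large $L$,
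$$|a_j-\hat a_j|\le e^{-2\kappa L}\varrho^{-\ell}\le e^{-\kappa L}<\frac\alpha{j+1}\le\hat a_j .$$

*The case $m<k$.* Now $H=1/r$ and
$$R(z)=\frac1{zH(z)}=\frac{z^{-\alpha}}{1-z^\gamma D(z)} .\tag{11}$$
No range of indices is automatic here, and we proceed in four steps.

*Step 1: an estimate near the origin.* We show that there are $\kappa,\delta>0$ such that, eventually,
$$|z^\gamma D(z)|\le e^{-\kappa L}|z|^{-2}\quad\text{on }\ \Delta=\{z\ne0:\ |z-1|\le1+\delta,\ |\arg z|\le2\pi/3\}.\tag{12}$$
For small $\delta$, the set $\{|z-1|\le1+\delta,\ |z|\ge b/2\}$ is compact in $\Omega$ and $V<1$ on it. So Lemma 4.3 gives (12) there.

Next consider $f=z^{2+\gamma}D=z^2(1-z^\gamma H)$ in the sector $0<|z|<b$, $0<\arg z<5\pi/6$. By (5) and Lemma 4.3, $|zH|\le e^{o(L)}$ on its closure, so $|f|\le e^{o(L)}$. On $(0,b)$ we have $f=t^2(r-t^\gamma)H$, so $|f|\le Ee^{o(L)}$. The harmonic measure of $(0,b)$ in the sector is bounded away from zero for $0<|z|\le b/2$, $0\le\arg z\le2\pi/3$. The two-constants theorem and symmetry complete the proof of (12).

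*Step 2: the indices $j\le e^{\kappa L/5}$.* The disk $|z-1|\le1-1/(j+2)$ lies in $\Delta$, and $|z|\ge1/(j+2)$ on it. By (11) and (12), for large $L$ the function $R$ is analytic there and $|R-z^{-\alpha}|\le2(j+2)^3e^{-\kappa L}$. Cauchy's estimate gives
$$|a_j-\hat a_j|\le6(j+2)^3e^{-\kappa L}<\frac\alpha{j+1}\le\hat a_j .$$

*Step 3: poles near the disk.* Put $\rho=e^{-\kappa L/10}$. We claim that all poles of $R$ in $|z-1|\le1+\rho$ are simple, lie in $(-\infty,0]$, and have positive residues.

A point of this disk with $|z|\ge2\rho$ has $\operatorname{Re}z\ge-\rho$, so it lies in $\Delta$. By (11) and (12) it is not a pole.

For $|z|\le2\rho$, we have $|z+s_i|\le2\rho+s_i$, and Lemma 4.3 gives $|P'|\le e^{o(L)}$ on $|z|\le b/2$. Therefore, away from the poles of $H$,
$$\frac{H(z)-H(\bar z)}{z-\bar z}\le-\sum_i\frac{w_i}{|z+s_i|^2}+e^{o(L)}\le S'(2\rho)+e^{o(L)},\tag{13}$$
where the left side means $H'(z)$ for real $z$. By (12), $H(t)=t^{-\gamma}(1+o(1))$ at $t=2\rho$ and $t=4\rho$. Since $S$ is convex on $(0,\infty)$,
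$$S'(2\rho)\le\frac{S(4\rho)-S(2\rho)}{2\rho}\le\frac{H(4\rho)-H(2\rho)}{2\rho}+e^{o(L)}\le-c\rho^{-1-\gamma}.$$
Thus (13) is negative for large $L$. Every zero $z_0$ of $H$ with $|z_0|\le2\rho$ is therefore real and satisfies $H'(z_0)<0$. It is negative, because $r$ has no pole in $[0,1]$. The residue of $R$ at $z_0$ is $1/(z_0H'(z_0))>0$. The only other pole is $0$, with residue $r(0)=E$.

*Step 4: the indices $j>e^{\kappa L/5}$.* Since $r$ has $k$ poles, we can choose $\rho'\in[\rho/2,\rho]$ so that the circle $\Gamma:|z-1|=1+\rho'$ is at distance at least $\rho/(5k)$ from all of them. For $z\in\Gamma$, each zero $\zeta<0$ and each pole $d$ of $r$ satisfy
$$\frac{|z-\zeta|}{|1-\zeta|}\le3,\qquad\frac{|1-d|}{|z-d|}\le\frac{11k}\rho .$$
Also $r(1)\le2$ and $|z|\ge\rho/2$. Hence $|R|\le(4/\rho)3^m(11k/\rho)^k\le e^{CL^3}$ on $\Gamma$.

Move the contour in Cauchy's formula for $a_j$ to $\Gamma$. A pole $z_0$ with residue $w$ contributes $w(1-z_0)^{-j-1}$, which is positive by Step 3. Keeping only the pole at $0$, we obtain
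$$a_j\ge E-e^{CL^3}(1+\rho/2)^{-j}\ge e^{-L}-\exp\big(CL^3-\tfrac14e^{\kappa L/10}\big)>0$$
for large $L$. Proposition 2.2 completes the proof. $\square$

We add two remarks. First, (10) shows that throughout the region in (a) the error $E$ is within a constant factor of the diagonal error $E_{n,n}$. Second, the proof explains why the two sides share one constant. For $m\ge k$ the function $R$ is a positive sum of simple fractions plus a polynomial, and for $m<k$ the same is true of $1/r$. In both cases positivity is lost when the error of this function becomes large near $z=2$. That point lies outside the spectral interval, on the boundary of the disk $|z-1|<1$.

## 5 Test matrices

The following examples are exact consequences of the results above and show how the failures appear.

**The one-dimensional Laplacian.** Let $\mathcal A=\mathrm{tridiag}(-\frac14,\frac12,-\frac14)$ of order $N$, as in [6]. Its smallest eigenvalue $\Lambda_1=\sin^2\frac\pi{2(N+1)}$ has a positive eigenvector $\Psi_1$. Fix an even $\beta$, any $m\ge\beta-1$ and any $k$. By Corollary 3.2, on all sufficiently fine grids the computed solution $R(\mathcal A)\Psi_1=R(\Lambda_1)\Psi_1$ is negative in every component, although the exact solution is positive.

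**Symmetric counterexamples.** Let $\beta=1$ and $m>k$ in the region of Theorem 4.4(b). By (6) and Proposition 2.2, the counterexample can be taken of order at most $m-k$. For any normalized SPD M-matrix, a negative entry has modulus at most $E/\Lambda_1$, where $\Lambda_1$ is the smallest eigenvalue, because this number bounds $\|R(\mathcal A)-\mathcal A^{-\alpha}\|_2$.

**The upwind matrix.** Symmetry is not needed for $R(\mathcal A)\ge0$ in Proposition 2.2. So the positive triples also preserve nonnegativity for every nonsingular M-matrix with diagonal entries at most one. In this class the failure can be large.

Let $\mathcal A=\mathrm{tridiag}(0,1,-1)$. The first row of $R(\mathcal A)$ is $(a_0,a_1,\dots)$, and that of $\mathcal A^{-\alpha}$ has entries $\hat a_j\in(0,1]$. Let $\beta=1$ and $m>k$ in the region of Theorem 4.4(b), and take $\tau$ and $x=1+y$ as in its proof. With $a_j^-=\max\{-a_j,0\}$,
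$$|R(1+y)|\le\sum_j|a_j|y^j=R(1-y)+2\sum_ja_j^-y^j .$$
Lemma 4.2 now gives $\min_ja_j\le-cE^{-(V_\tau(x)-1)}$ for large $n$. Thus, for matrices of order at least $m-k$, some entry of $R(\mathcal A)$ tends to $-\infty$ while the scalar error $E$ tends to zero.

## 6 Concluding remarks

For $\beta=1$ and fixed $\alpha$, the diagonal of the Walsh table is the axis of a positive region of half-width $(\lambda_*+o(1))\sqrt{(1-\alpha)n}$. For $m<k$ positivity holds there although the partial fractions cannot all be positive.

Several points remain open. Theorem 4.4 leaves $o(\sqrt n)$ diagonals on each side undecided, and its proof gives no explicit $n_0$. It concerns all normalized SPD M-matrices at once, so a particular discretization may admit a wider region. For $\beta\ge2$ we have only the obstruction $r(0)<0$ from Lemma 3.1. It does not apply to odd $\beta\ge3$ with $m\ge\beta-1$, and we do not classify those triples.
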